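\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Short solution to the fair division problem\\ for non-atomic charges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blank and Polyakov proved that an envy-free division can be constructed
explicitly when the criteria of the participants are finite non-atomic
countably additive charges (signed measures). We deduce this theorem from one
elementary lemma on linear dependence, with no separate treatment of positive
and negative measures. As in their work, the Hahn decompositions are given, and
a participant can evaluate a set and cut off a part of prescribed value.
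Calculations with real numbers are exact. The lemma yields two independent
constructions. The first converges exponentially fast, with ratio $1/2$ for any
number of participants. The second stops at an exact solution after finitely
many operations, whose number depends on the charges.
\end{abstract}

\section{Introduction}

One of the classical questions of mathematical economics is how to share a
heterogeneous resource among people who value it differently. Informally, a pie
has to be cut into $r$ shares so that none of the $r$ participants would rather
have the share of another. A part of the pie may be attractive to one person
and unpleasant to the next, and nothing may be thrown away. The natural
criteria are then charges, that is, signed measures.

The existence of such a division follows from Lyapunov's convexity theorem, as
Dubins and Spanier \cite{DS} showed in 1961, but their argument gives no
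algorithm. For positive measures, finite algorithms were found by Brams and
Taylor \cite{BT} in 1995, and later by Robertson and Webb \cite{RW} and
Pikhurko \cite{Pi}. Peterson and Su \cite{PS} treated negative measures. Bounds
on the number of operations that depend only on $r$ were obtained for the two
cases in \cite{AM} and \cite{DFHY}, and were greatly reduced in several
preprints of 2026 \cite{YB,Az,FH}. Psomas \cite{Ps} gave an elementary bounded
algorithm for positive measures. For charges, Segal-Halevi
\cite[Appendix B]{SH} noted that the Robertson--Webb method seems applicable,
but left the details open.

In 2024, Blank and Polyakov \cite{BP} gave a convergent algorithm for
non-atomic charges. They split the space into $2^r$ regions according to the
signs of the charges. Where some charge is positive, they repeatedly trim
$2^{r-1}$ candidate pieces to create ties. Where all are negative, they enlarge
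the candidates from specially chosen reserves and use an induction on $r$.
The only other route to their theorem that we know keeps the splitting by signs
and applies two of the finite algorithms cited above, one for each sign.

Our proof needs no splitting into cases, no trimming, no reserves and no
induction on $r$. The idea is to let a piece belong to several participants at
once, with weights. By linear dependence, the weights can be changed, without
changing anybody's value of any share, so that at most $r^2$ pieces remain
shared. Halving these pieces and repeating proves the theorem of \cite{BP} with
an exponential rate. A second construction avoids the passage to the limit.
Participants whose opinions have so far been proportional form a group, and the
weights are chosen to leave a strict margin between different groups. After
rounding, any envy reveals a new opinion, and this can happen at most $r$ times.

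The ingredients have precedents. The rounding lemma is a standard fact about
basic solutions of linear programs. Alternating it with halving is the method
of Alon and Graur \cite[Theorem 4.2]{AG} for the approximate splitting of
probability measures on an interval. Our first construction adapts their method
to charges and passes to the limit. In the second, the weights are, up to a
scale factor in the perturbation, the Relative Norm mechanism of Gagushin,
Mertzanidis and Psomas \cite[Section 3]{GMP}. They also combine it with
rounding, for goods and for groups that are known in advance. Perturbing equal
shares to gain a strict margin appears in Webb \cite{We}, and treating a
disagreement as progress goes back to \cite{BT,RW,Pi}. What we add is a way of
dealing small pieces inside a group that lets the groups be discovered during
the division, whatever the signs. We have not seen the resulting algorithm
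elsewhere. No result of these papers is used in our proofs.

Section~\ref{s:problem} states the theorem, and Section~\ref{s:tools} contains
the admissible operations and the rounding lemma. Sections~\ref{s:halving}
and~\ref{s:finite} give the two constructions and do not depend on each other.

\section{Statement of the problem. Strong solutions.}\label{s:problem}

Throughout, $\psi_1,\dots,\psi_r\colon\Sigma\to\mathbb R$ are countably
additive charges on a measurable space $(M,\Sigma)$. The total variation
$|\psi_i|$ is a finite measure, and $\psi_i$ is called \emph{non-atomic} if
this measure has no atoms. All sets are measurable, and elements of a partition
may be empty. We keep the terminology of \cite{BP}.

\begin{definition}
A partition $\{F_j\}_{j=1}^r$ of $M$ is a \emph{strong} (or envy-free)
\emph{solution} if $\psi_i(F_i)\ge\psi_i(F_j)$ for all $i,j$.
\end{definition}

Theorem~2.1 of \cite{BP} asserts that for non-atomic charges a strong solution
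can be found by an explicit algorithm, which is allowed to reach it in the
limit. Either part of the following theorem implies this assertion.

\begin{theorem}\label{t:main}
Let $\psi_1,\dots,\psi_r$ be finite non-atomic countably additive charges.
With the operations listed in Section~\ref{s:tools}, there are explicit
algorithms of the following two kinds.
\begin{itemize}
\item[\rm(a)] The first makes at most $2r^3$ cuts per step. After step $s$ it
has a partition $M=F_1^s\sqcup\dots\sqcup F_r^s\sqcup M_s$, where the sets
$F_j^s$ increase with $s$ and, for all $i,j$,
\begin{equation}\label{e:rate}
\Bigl|\psi_i(F_j^s)-\frac1r\psi_i(M)\Bigr|\le|\psi_i|(M_s)
\le r^2\,2^{-s}\,|\psi_i|(M).
\end{equation}
The limits $\bigcup_sF_j^s$, with the null set $\bigcap_sM_s$ added to the
first of them, form a strong solution.
\item[\rm(b)] The second returns a strong solution after finitely many
operations, whose number depends on the charges.
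\end{itemize}
\end{theorem}

\section{Technical tools}\label{s:tools}

We use two classical facts. By the Hahn decomposition,
$M=A_i^+\sqcup A_i^-$, where $\psi_i=\pm|\psi_i|$ on the subsets of $A_i^\pm$.
By Sierpi\'nski's theorem, if $\mu$ is a finite non-atomic measure and
$0\le\delta\le\mu(A)$, then $\mu(B)=\delta$ for some $B\subset A$.

As in \cite{BP}, an algorithm is given the sets $A_i^\pm$. It may form unions,
intersections and differences, evaluate a charge on a set, and make a
\emph{cut}, that is, obtain the set $B$ above when $\mu=|\psi_i|$ and $A$ lies
in $A_i^+$ or in $A_i^-$. Calculations with real numbers are exact. We need
arithmetic, comparisons and, in part (b), square roots.

In particular, participant $i$ can \emph{cut a set $A$ into $m$ equal parts},
each of charge $\psi_i(A)/m$ and of variation $|\psi_i|(A)/m$. It suffices to
divide each of $A\cap A_i^+$ and $A\cap A_i^-$ into $m$ sets of the same
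variation and to unite them in pairs. This takes $2(m-1)$ cuts.

\begin{definition}
\emph{Weights} of a piece $C$ are numbers $x_1(C),\dots,x_r(C)\ge0$ with
sum~$1$. The piece is \emph{disputed} if at least two of its weights are
positive.
\end{definition}

\begin{lemma}\label{l:round}
Let each of finitely many pieces $C$ carry weights $x_k(C)$ and vectors
$y_k(C)\in\mathbb R^d$, $k=1,\dots,r$. One can compute new weights for the
disputed pieces so that the sum $\sum_C\sum_kx_k(C)y_k(C)$ is unchanged and at
most $d$ pieces remain disputed.
\end{lemma}

\begin{proof}
For each disputed $C$ choose two indices $p_C\ne q_C$ with positive weights.
If more than $d$ pieces are disputed, Gaussian elimination gives numbers $t_C$,
not all zero, with $\sum_Ct_C\bigl(y_{p_C}(C)-y_{q_C}(C)\bigr)=0$. Add
$\tau t_C$ to $x_{p_C}(C)$ and subtract it from $x_{q_C}(C)$, taking the
largest $\tau$ that keeps all weights nonnegative. The sum is unchanged and the
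number of positive weights decreases, so this can be repeated only finitely
many times.
\end{proof}

\section{Construction of a strong solution by halving}\label{s:halving}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
We maintain a finite partition of $M$ into weighted pieces $C$ such that
\begin{equation}\label{e:inv}
\sum_Cx_j(C)\,\psi_i(C)=\frac1r\psi_i(M)\qquad\text{for all }i,j.
\end{equation}
Initially the only piece is $M$, with all weights $1/r$. In one step the
participants $1,\dots,r$ make the following move in turn.
\begin{quote}
The participant cuts every disputed piece into two equal parts, which inherit
its weights. Then Lemma~\ref{l:round} is applied to leave at most $r^2$
disputed pieces.
\end{quote}
Here $y_k(C)$ is the $r\times r$ matrix whose $k$th column is
$(\psi_i(C))_{i=1}^r$ and whose other columns vanish. The sum in the lemma is
then the matrix of the left-hand sides of \eqref{e:inv}, so a move preserves
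\eqref{e:inv}.

After step $s$, let $F_j^s$ be the union of the pieces with $x_j(C)=1$, and
$M_s$ the union of the disputed pieces. An undisputed piece is never touched
again. Hence the sets $F_j^s$ increase, and a disputed piece has come from $M$
through a halving at every move. The $s$ halvings by participant $i$ divided
its $|\psi_i|$-measure by $2^s$, and the other halvings did not increase it.
This gives the second inequality in \eqref{e:rate}. The first follows from
\eqref{e:inv}, where the undisputed pieces contribute $\psi_i(F_j^s)$ and the
disputed ones at most $|\psi_i|(M_s)$ in absolute value.

By \eqref{e:rate} and countable additivity, $\bigcap_sM_s$ is null for every
$|\psi_i|$, and $\psi_i\bigl(\bigcup_sF_j^s\bigr)=\psi_i(M)/r$ for all $i,j$.
So the limit partition is a strong solution.
\end{proof}

The theorem of \cite{BP}, including exponential convergence, is now proved.

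\section{Construction of a strong solution in finitely many operations}
\label{s:finite}

Given a finite partition $\mathcal P$ of $M$, consider the vectors
$v_i=(\psi_i(P))_{P\in\mathcal P}$ in the Euclidean space
$\mathbb R^{\mathcal P}$.

\begin{definition}
The \emph{opinion} of participant $i$ on $\mathcal P$ is the vector
$u_i=v_i/\|v_i\|$, with $u_i=0$ if $v_i=0$. All participants with the same
opinion form a \emph{group}, and its first member is the \emph{leader}.
\end{definition}

\begin{lemma}\label{l:groups}
For any finite partition $\mathcal P$ one can construct, in finitely many
operations, a partition $\{F_j\}_{j=1}^r$ of $M$ such that
\begin{itemize}
\item[\rm(i)] $\psi_i(F_i)>\psi_i(F_j)$ whenever $u_i\ne0$ and $u_i\ne u_j$;
\item[\rm(ii)] each leader gives the same value to the shares of all members of
that leader's group.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar u=\frac1r\sum_ju_j$, and set
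$$
x_j(P)=\frac1r+\frac{u_j(P)-\bar u(P)}{2r},\qquad
a_{ij}=\sum_{P\in\mathcal P}x_j(P)\,\psi_i(P).
$$
Since $|u_j(P)|\le1$, the numbers $x_j(P)$ are weights, and they coincide for
members of one group. For the pairs $i,j$ in (i), the Cauchy--Schwarz
inequality gives
$$
a_{ii}-a_{ij}=\frac{\|v_i\|}{2r}\bigl(1-\langle u_i,u_j\rangle\bigr)>0.
$$
Let $g$ be the least of these margins, or $g=1$ if there are no such pairs.

Take an integer $m>2r^2\max_i|\psi_i|(M)/g$. Starting from $\mathcal P$, let
the participants in turn cut every current piece into $m$ equal parts, which
inherit its weights. Each resulting piece $C$ satisfies
$|\psi_i|(C)<g/(2r^2)$ for all $i$.

We now list $r$ alternative ways of dealing out a piece $C$. For a group $K$,
its leader cuts $C$ into $|K|$ equal parts. These can be handed to the members
of $K$, one part each, in $|K|$ ways that differ by cyclic shifts. Label these
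ways by the indices $k\in K$, and do this for every group. Let $C_{jk}$ be what
participant $j$ receives in the $k$th way. If $j\in K$, then
$C_{jk}=\emptyset$ for $k\notin K$, while the sets $C_{jk}$ with $k\in K$ form
a partition of $C$. The weights are constant on $K$, so
\begin{equation}\label{e:mean}
\sum_C\sum_kx_k(C)\,\psi_i(C_{jk})=\sum_Cx_j(C)\,\psi_i(C)=a_{ij}.
\end{equation}

Apply Lemma~\ref{l:round} to the matrices
$y_k(C)=\bigl(\psi_i(C_{jk})\bigr)_{i,j=1}^r$, and deal out each $C$ in the
first way that has a positive new weight. Let $F_j$ be the union of all that
participant $j$ receives. Every way of dealing a piece satisfies (ii), hence so
does the result.

With the new weights, the left-hand side of \eqref{e:mean} still equals
$a_{ij}$. It differs from $\psi_i(F_j)$ only in the contributions of at most
$r^2$ disputed pieces. The values of $\psi_i$ on two subsets of $C$ differ by
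at most $|\psi_i|(C)$, so each such piece causes an error less than $g/(2r^2)$.
Thus $|\psi_i(F_j)-a_{ij}|<g/2$ for all $i,j$, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Start with $\mathcal P=\{M\}$ and repeat the following round.
\begin{quote}
Construct $\{F_j\}$ by Lemma~\ref{l:groups}. If it is a strong solution, stop.
Otherwise replace $\mathcal P$ by
$\mathcal P'=\{P\cap F_j: P\in\mathcal P,\ 1\le j\le r\}$.
\end{quote}
We show that an unsuccessful round increases the number of distinct nonzero
opinions. There are then at most $r+1$ rounds.

Let $L$ be the set of leaders with nonzero opinions on $\mathcal P$. By
additivity, a relation $\psi_i=c\,\psi_\ell$ or $\psi_i=0$ that holds on the
pieces of $\mathcal P'$ also holds on those of $\mathcal P$. So the members of
$L$ have distinct nonzero opinions on $\mathcal P'$ as well.

Suppose that $\psi_i(F_i)<\psi_i(F_j)$. The sets $F_i$ and $F_j$ are unions of
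pieces of $\mathcal P'$, so the opinion of $i$ on $\mathcal P'$ is nonzero.
Assume that it equals that of some $\ell\in L$, that is,
$\psi_i=c\,\psi_\ell$ on the pieces of $\mathcal P'$ with $c>0$. Then on
$\mathcal P$ we have $u_i=u_\ell\ne0$, and (i) forces $u_j=u_i$. Now (ii) gives
$\psi_\ell(F_i)=\psi_\ell(F_j)$, whence $\psi_i(F_i)=\psi_i(F_j)$, a
contradiction. So there are at least $|L|+1$ distinct nonzero opinions on
$\mathcal P'$.
\end{proof}

As an example of a round, let $r=3$, $v_1=(3,-4)$, $v_2=(6,-8)$ and
$v_3=(-3,-4)$. The groups are $\{1,2\}$ and $\{3\}$, the two elements of
$\mathcal P$ get the weights $(\frac25,\frac25,\frac15)$ and
$(\frac13,\frac13,\frac13)$, and $g=\frac35$. Each small piece either goes to
participant~3, or is halved by participant~1 and shared with participant~2 in
one of two ways. The only possible envy is that of 2 towards 1. If it occurs,
the next round has three groups and yields a strong solution.

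On an interval, this construction can do without the Hahn decompositions.

\begin{corollary}\label{c:interval}
Let the $\psi_i$ be finite non-atomic Borel charges on $[0,1]$. Suppose that
the only access to them is to evaluate $\psi_i$ on a specified interval
$[a,b]$, and to obtain $z\in[a,b]$ with $\psi_i([a,z])=t$ for a specified $t$
between $0$ and $\psi_i([a,b])$. Then a strong solution, whose shares are
finite unions of intervals, can be found with finitely many such queries.
\end{corollary}

\begin{proof}
In Lemma~\ref{l:groups} the parts cut by a leader need only have equal charge,
and the queries provide such parts of any interval. As the pieces $C$, take the
intervals obtained by subdividing those of $\mathcal P$ at the multiples
of~$1/n$. Try $n=1,2,\dots$ until the outcome satisfies (i), which can be
checked by evaluations. The functions $z\mapsto|\psi_i|([0,z])$ are uniformly
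continuous, so for large $n$ all $|\psi_i|(C)$ are less than $g/(2r^2)$ and the
search ends. The rest of the proof of part (b) is unchanged.
\end{proof}

\section{Conclusion}

Both constructions rest on linear identities, which is why positive and
negative measures need no separate arguments. The first has convergence ratio
$1/2$ at a cost of at most $2r^3$ cuts per step, whereas the estimates of
\cite{BP} have ratio $1-2^{1-r}$ and use exponentially many cuts per step. Its
intermediate divisions, unlike those of \cite{BP}, are envy-free only up to an
error controlled by \eqref{e:rate}. The second construction divides all of $M$
exactly in finitely many operations. In \cite{BP} this conclusion is stated
conditionally on the correctness of the algorithms of \cite{AM,DFHY}.

Our finite algorithm has at most $r+1$ rounds, but the length of a round
depends on the margin $g$. It therefore does not replace the bounded algorithms
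mentioned in the Introduction. In the setting of Corollary~\ref{c:interval}
some dependence on the charges is unavoidable: Farhadi and Hajiaghayi
\cite[Theorem 2.4]{FH} show that for $r\ge3$ the number of such queries cannot
be bounded in terms of $r$ alone.

\end{document}
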